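# Estimating stationary mass, burst by burst

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ consecutive observations of an exponentially $\alpha$-mixing process on a large alphabet. Estimators of its stationary distribution in the Good–Turing tradition give equal probability to symbols with equal counts, and are measured against an oracle under the same restriction. Under dependence this restriction can be costly, because the *times* at which a symbol occurs also carry information about its probability. We ask how well one can compete with an oracle that knows the process and uses these times. We determine the additive price in total variation when the mixing coefficients decay like $\rho^t$. For first-order Markov chains it is $\exp(-\sqrt{\log(1/\rho)\log n})$, up to logarithmic factors. For chains of order $k\ge2$ its exact order is $(\log n)^{-1/2-\log(1/\rho)/(2\log\phi_k)}$, where $\phi_k$ is the growth rate of the $k$-step Fibonacci numbers, so that $\phi_2$ is the golden ratio. Without a Markov assumption, the same formula holds with $\phi_\infty=2$. The rates are attained by a leave-a-window-out estimator that pools symbols according to the shapes of their bursts.

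## 1 Introduction

When an alphabet is large compared with the sample, good distribution estimators pool symbols that look alike. For i.i.d. data this means pooling symbols with the same count, as in the Good–Turing estimator (Good, 1953). Orlitsky and Suresh (2015) call such estimators *natural*. Building on Acharya et al. (2013), they showed that one can compete, uniformly over alphabets, with a natural estimator designed with knowledge of the distribution. Valiant and Valiant (2016) and Han et al. (2025) compete with oracles that know the distribution up to relabeling, and Falahatgar et al. (2020) study conditional distributions from the same point of view.

Nakul, Muthukumar and Pananjady (2025) brought this theory to dependent data. They combine the plug-in estimator with the WingIt estimator of Pananjady et al. (2024). For exponentially mixing processes with stationary distribution $\pi$, their guarantee reads

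$$\mathbb E\,\mathrm{TV}(\pi,\widehat q)\le 2\,\mathbb E\min_{q\text{ natural}}\mathrm{TV}(\pi,q)+\widetilde{\mathcal O}\big(\sqrt{\mathsf t_{\rm mix}}\,n^{-1/6}\big).\tag{1}$$

Subsequent work has sharpened the estimation of Markovian missing mass (Skorski, 2026) and extended the windowing method to other functionals (Nakul et al., 2026).

We examine the benchmark in (1). For i.i.d. data, the times at which a symbol occurs say nothing about its probability once its count is known. This fails under dependence. Words in text, for example, differ widely in how they cluster (Church and Gale, 1995), and an estimator could learn that symbols which cluster in the same way have similar probabilities. We therefore ask:

> Can one compete with an oracle that estimates each symbol's probability from its whole set of occurrence times, and at what rate?

To our knowledge this question has not been studied. The answer depends sharply on the memory of the process, which plays no role in (1).

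### Contributions and organization

- We show that the timing oracle can beat the natural oracle by an arbitrarily large factor, even when the mixing parameters are fixed (Proposition 1).
- We give an estimator that competes with both oracles, with the factor $2$ of (1) and a vanishing additive term that does not depend on the alphabet (Theorem 1).
- We prove that this additive term is optimal up to a constant for every Markov order $k\ge2$ and for general processes, and up to logarithmic factors for $k=1$ (Theorem 2).

Section 2 defines the benchmark and Section 3 the estimator. The results are stated in Section 4 and proved in Section 5. Four auxiliary lemmas are in the appendix.

### Notation

Let $[n]=\{1,\dots,n\}$ and $L=\log n$, with natural logarithms. For nonnegative vectors, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The mixing parameters $\mu>0$ and $\rho\in(0,1)$ are fixed, and $\kappa=\log(1/\rho)$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(\mu,\rho)$. All statements are for $n\ge n_0(\mu,\rho)$.

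## 2 Background and problem formulation

### 2.1 Classes of processes

Let $(X_t)_{t\in\mathbb Z}$ be stationary on a finite alphabet $\mathcal X$, with marginal $\pi$. We observe $X_1,\dots,X_n$. Let $\alpha(t)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events $E$ determined by $(X_s)_{s\le0}$ and $E'$ determined by $(X_s)_{s\ge t}$.

The class $\mathcal P_\infty$ consists of all such processes with $\alpha(t)\le\mu\rho^t$ for $t\ge1$. Its members that are Markov of order $k$ form the class $\mathcal P_k$.

For $2\le k\le\infty$, define $\phi_k\in(1,2]$ and $\gamma_k$ by

$$\sum_{i=1}^k\phi_k^{-i}=1,\qquad \gamma_k=\frac12+\frac{\kappa}{2\log\phi_k}.$$

Thus $\phi_2=(1+\sqrt5)/2$ and $\phi_\infty=2$.

### 2.2 The timing oracle

The *trace* of a symbol $x$ is $T_x=\{t\in[n]:X_t=x\}$, and its count is $N_x=|T_x|$. A *timing rule* is a function $f$ from subsets of $[n]$ to $[0,1]$. It estimates $\pi_x$ by $f(T_x)$, and its estimates need not sum to one. Define

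$$\mathcal R^{\rm time}_n=\min_f\ \frac12\,\mathbb E\sum_x|\pi_x-f(T_x)|,\qquad \mathcal R^{\rm nat}_n=\mathbb E\min_q\mathrm{TV}(\pi,q),$$

where $q$ ranges over distributions with $q_x=q_y$ whenever $N_x=N_y$.

The timing oracle chooses $f$ knowing the law of the process, but must apply the same $f$ to every symbol. For i.i.d. data an optimal $f$ depends only on the count, and we recover the separable oracle of compound decision theory (see Han et al., 2025). In general it can be much stronger than the natural oracle.

**Proposition 1.** *For every $\epsilon>0$ there is a sequence of processes in $\mathcal P_\infty$, indexed by $n$, along which $\liminf\mathcal R^{\rm nat}_n>0$ and $\limsup\mathcal R^{\rm time}_n/\mathcal R^{\rm nat}_n\le\epsilon$.*

## 3 Methodology

Distinct observed symbols have distinct traces, so traces must be compressed before symbols can be pooled. Fix a count cap and a window size,

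$$K=\lfloor L^{\sqrt L}\rfloor,\qquad\tau=K^2.$$

Both are $n^{o(1)}$, and

$$(n+1)^{2K}\alpha(\tau)\le n^{-10}.\tag{2}$$

### 3.1 Bursts and pieces

The *gaps* of a set $A\subseteq[n]$ are the differences between its consecutive elements. Cutting $A$ at every gap of size at least $\tau$ divides it into *bursts*. The *shape* of a burst is its indicator word $u_0\cdots u_t$, read from its first element to its last. A word of length $t+1$ has *span* $t$.

We cut each shape further into *pieces*. Let $s_1<\dots<s_r$ be the positions at which the subword $1^k$ starts, with overlaps allowed. If $r=0$, as is always the case for $k=\infty$, the shape is a single piece of kind *whole*. Otherwise its pieces are:

- the *head* $u_0\cdots u_{s_1+k-1}$;
- the *links* $u_{s_i}\cdots u_{s_{i+1}+k-1}$, for $1\le i<r$;
- the *tail* $u_{s_r}\cdots u_t$.

The *type* of a piece is its kind together with its word. Let $Y_v(A)$ be the number of pieces of type $v$ in $A$. When $k=1$ there is one link type for each gap size $g<\tau$, and we write $Y_g(A)$ for the number of gaps equal to $g$.

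### 3.2 Signatures

Each set $A$ receives a signature $\sigma(A)$, where the special value $\bot$ means "do not pool". We set $\sigma(A)=\bot$ if $|A|>K$ or if some burst has span at least $\tau$. The remaining sets are treated as follows.

**Case $k\ge2$.** Let $j=\lfloor\log(L/500)/\log\phi_k\rfloor$. Charge each piece of span $t$ the amount

$$\mathrm{cost}(t)=\begin{cases}2^{-(j-t)^2},&t\le j,\\ t-j,&t>j.\end{cases}$$

If the total cost exceeds $L/4$, set $\sigma(A)=\bot$. Otherwise $\sigma(A)$ records $|A|$ and all the $Y_v(A)$.

**Case $k=1$.** Let

$$d=\Big\lfloor2\sqrt{L/\kappa}-\big(16/\kappa+18/\sqrt\kappa\big)\log L\Big\rfloor,\qquad\eta_g=\rho^{(d-g)/2}L^{-3}.$$

If $Y_g(A)>\rho^{g-d}$ for some $g<\tau$, set $\sigma(A)=\bot$. In particular, pooled sets have no link of span greater than $d$. Otherwise $\sigma(A)$ records $|A|$, the number of bursts, and $\lfloor\log(1+Y_g(A))/\eta_g\rfloor$ for $1\le g\le d$.

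In both cases, $\mathcal S$ denotes the set of signatures other than $\bot$.

### 3.3 Combined estimator

For $s\in\mathcal S$, let $n_s$ be the number of symbols with $\sigma(T_x)=s$, and let $M_s$ be their total stationary mass. With $D_i=\{t:|t-i|<\tau\}$, the WingIt estimate of $M_s$ is

$$\widehat M_s=\frac1n\sum_{i=1}^n\mathbb 1\{\sigma(T_{X_i}\setminus D_i)=s\}.$$

Set $\widetilde q_x=\widehat M_s/n_s$ if $\sigma(T_x)=s\in\mathcal S$, and $\widetilde q_x=N_x/n$ if $\sigma(T_x)=\bot$. Our estimator is $\widehat q=\widetilde q/\|\widetilde q\|_1$, or any distribution if $\widetilde q=0$.

This is the hybrid design of Nakul et al. (2025), with signatures in place of counts. For $k\ge2$ it uses neither $\mu$ nor $\rho$.

## 4 Main results

**Theorem 1.** *Let $1\le k\le\infty$. For every process in $\mathcal P_k$, on any finite alphabet,*

$$\mathbb E\,\mathrm{TV}(\pi,\widehat q)\le2\min\{\mathcal R_n^{\rm time},\mathcal R_n^{\rm nat}\}+\begin{cases}(\log n)^{C}e^{-\sqrt{\kappa\log n}},&k=1,\\ C(\log n)^{-\gamma_k},&k\ge2.\end{cases}$$

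**Theorem 2.** *Let $1\le k\le\infty$. There is a finite family $\mathcal F\subseteq\mathcal P_k$, on a common alphabet of size at most $n$, whose members all have $\mathcal R_n^{\rm time}\le n^{-1/2}$, and on which every estimator $\widehat q$ satisfies*

$$\max_{\mathcal F}\ \mathbb E\,\mathrm{TV}(\pi,\widehat q)\ge\begin{cases}c(\log n)^{-5/4}e^{-\sqrt{\kappa\log n}},&k=1,\\ c(\log n)^{-\gamma_k},&k\ge2.\end{cases}$$

The oracle in Theorem 2 is almost exact. Hence the additive terms cannot be improved by raising the factor $2$, even to $n^{1/3}$. Theorem 1 and Proposition 1 also show that a data-driven estimator can beat the natural oracle, which knows $\pi$, by any constant factor.

For i.i.d. data the additive term is polynomially small. One step of memory makes it larger than every negative power of $n$, and a second step makes it a power of $\log n$. At $\rho=1/2$, for example, the exponents are $\gamma_2\approx1.22$, $\gamma_3\approx1.07$ and $\gamma_\infty=1$.

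Informally, timing can spell out a symbol's name. Bursts of span $j$ can occur at rate $\rho^j$. A chain of order $k$ can choose freely among the roughly $\phi_k^j$ shapes that avoid $1^k$, whereas $k$ consecutive copies of a symbol erase its memory. A symbol seen $B$ times can therefore display a name of $\log n$ bits once $B\rho^j\gtrsim\phi_k^j\gtrsim\log n$, which allows $B\asymp(\log n)^{2\gamma_k}$. The oracle reads the name and knows the probability, while an estimator incurs relative error $B^{-1/2}$.

The upper bound rests on an approximate factorization of the law of a trace. Call $x$ *light* if $\pi_x\le2K/n$, and let $\mathcal L$ be the set of light symbols.

**Lemma 1.** *There is a family of subsets of $[n]$, called regular, with the following property. For every process in $\mathcal P_k$ there are numbers $p_x,\theta_{x,v}\ge0$ such that*

$$Q_x(A):=\mathbb 1\{A\text{ regular}\}\ p_x\prod_v\theta_{x,v}^{Y_v(A)}$$

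*satisfies*

$$\sum_{x\in\mathcal L}\sum_{|A|\le K}|\mathbb P(T_x=A)-Q_x(A)|\le n^{2/3}.$$

*For $k=1$, the factor $\theta_{x,g}$ of the link of span $g$ is the probability that the first return from $x$ to $x$ takes $g$ steps.*

Three propositions control the three sources of error.

**Proposition 2 (estimating pooled masses).** *We have $|\mathcal S|\le n/K^6$, and $\mathbb E\|\widehat M-M\|_1\lesssim\tau\sqrt{|\mathcal S|/n}\le1/K$.*

**Proposition 3 (signatures lose little).** *There is a deterministic function $h:\mathcal S\to\mathbb R$, depending on the process, such that*

$$\mathbb E\sum_{x:\sigma(T_x)\ne\bot}|\pi_x-h(\sigma(T_x))|\le2\mathcal R_n^{\rm time}+\begin{cases}C\rho^{d/2},&k=1,\\ C/K,&k\ge2.\end{cases}$$

**Proposition 4 (unpooled symbols).** *We have*

$$\mathbb E\sum_{x:\sigma(T_x)=\bot}|\pi_x-N_x/n|\lesssim\begin{cases}\sqrt{d\rho^d},&k=1,\\ L^{-\gamma_k},&k\ge2.\end{cases}$$

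Mixing enters these results only through the covariance inequality for $\alpha$-mixing. We do not use total variation couplings of the whole process, which would call for $\beta$-mixing.

## 5 Proofs

Lemma 2 in the appendix gives two bounds that we use repeatedly:

$$\sum_x\mathrm{var}(N_x)\lesssim n,\qquad\psi(t):=\sum_{x\in\mathcal L}\mathbb P(X_0=X_t=x)\lesssim\rho^t+K/n\quad(t\ge0).\tag{3}$$

### 5.1 Proof of Theorem 1

The decomposition follows the oracle inequality and normalization step of Nakul et al. (2025). Let $\bar q_x=M_s/n_s$ if $\sigma(T_x)=s\in\mathcal S$, and $\bar q_x=\pi_x$ otherwise. Since $\bar q$ is a distribution,

$$\|\widehat q-\widetilde q\|_1=\big|1-\|\widetilde q\|_1\big|\le\|\widetilde q-\bar q\|_1,$$

and so $\mathrm{TV}(\bar q,\widehat q)\le\|\widetilde q-\bar q\|_1$.

The total absolute deviation of a list from its mean is at most twice its total absolute deviation from any other number. Applying this within each signature class gives, for every function $h$, even a random one,

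$$\mathrm{TV}(\pi,\widehat q)\le\sum_{x:\sigma(T_x)\ne\bot}|\pi_x-h(\sigma(T_x))|+\|\widehat M-M\|_1+\sum_{x:\sigma(T_x)=\bot}|\pi_x-N_x/n|.$$

A signature determines the count, so $h$ may be taken to agree with the best natural distribution. The first term then has mean at most $2\mathcal R_n^{\rm nat}$. Alternatively, $h$ may be taken from Proposition 3. Propositions 2 and 4 bound the other terms. Finally, $\sqrt{d\rho^d}\le L^Ce^{-\sqrt{\kappa L}}$, and $1/K$ is smaller than both claimed rates. ∎

### 5.2 Proof of Lemma 1

Let $\ell=\lfloor\sqrt n\rfloor$ and $m=\lfloor n/(\ell+\tau)\rfloor\le\sqrt n$. Define blocks $I_i=(i-1)(\ell+\tau)+[\ell]$ for $i\in[m]$, and let $I$ be their union. At most $3\tau\sqrt n$ positions of $[n]$ lie outside $I$.

Call $A$ *regular* if $A\subseteq I$ and each nonempty $A\cap I_i$ has diameter less than $\tau$. The bursts of a regular set are exactly these nonempty intersections.

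Let $\epsilon_x$ be the probability that a given interval of length $3\ell$ contains two occurrences of $x$ at distance at least $\tau$. By (3), $\sum_{x\in\mathcal L}\epsilon_x\lesssim K$. Therefore

$$\sum_{x\in\mathcal L}\mathbb P(T_x\text{ is not regular})\le3\tau\sqrt n+m\sum_{x\in\mathcal L}\epsilon_x\lesssim\tau\sqrt n.$$

On regular sets we make three approximations. Each error below is summed over $x\in\mathcal L$ and $|A|\le K$.

**Discarding the positions between blocks.** Replacing $\mathbb P(T_x=A)$ by $\mathbb P(T_x\cap I=A)$ costs $O(\tau\sqrt n)$.

**Decoupling the blocks.** We next replace this by $\prod_i\mathbb P(T_x\cap I_i=A\cap I_i)$, detaching one block at a time. Fix $A$ and a set of times, and consider the events, indexed by $x$, that $T_x$ agrees with $A$ at those times. If $A$ contains one of the times, at most one of these events holds. Otherwise at most $n$ of them fail. Lemma 2, applied to the events or their complements, bounds the error of each step by $4n^2\alpha(\tau)$. There are at most $(n+1)^K$ sets $A$, so the total is at most $1$ by (2).

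**Removing the dependence on location.** Let $b_x=\mathbb P(T_x\cap I_1=\emptyset)$, which is positive for light $x$. Let $\lambda_x(u)$ be the probability that the indicator sequence of $x$ reads $0^\ell u0^\ell$ at a given location in $\mathbb Z$.

Suppose $S\subseteq I_i$ is nonempty, with shape $u$ of span less than $\tau$. Then $\mathbb P(T_x\cap I_i=S)-\lambda_x(u)$ is the probability that $T_x\cap I_i=S$ and that $x$ also occurs outside $I_i$, within distance $\ell$ of $S$. These events are disjoint as $S$ varies. The extra occurrence is either within distance $\tau$ of $I_i$ or at distance at least $\tau$ from $S$. Hence the differences are nonnegative and sum to at most $2\tau\pi_x+\epsilon_x$.

Replacing each nonempty block's factor by $\lambda_x(u)$ therefore costs at most $m\sum_{x\in\mathcal L}(2\tau\pi_x+\epsilon_x)\lesssim\tau\sqrt n$. We arrive at

$$Q_x(A)=b_x^m\prod_{\text{bursts of }A}\frac{\lambda_x(u)}{b_x},$$

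where $u$ is the shape of the burst. The total error is $O(\tau\sqrt n)\le n^{2/3}$.

It remains to factor $\lambda_x(u)$ when $u$ contains $1^k$. Each such subword fixes the state of the Markov chain $(X_t,\dots,X_{t+k-1})$ to be $(x,\dots,x)$. By the Markov property,

$$\lambda_x(u)=\mathbb P(0^\ell\,\text{head})\cdot\prod_{\text{links}}\mathbb P(\text{link}\mid1^k)\cdot\mathbb P(\text{tail}\ 0^\ell\mid1^k).$$

Here the conditioning is on the first $k$ letters of the piece, and conditional probabilities given a null event are set to zero. Put $p_x=b_x^m$, and absorb $1/b_x$ into the factors of heads and whole pieces. ∎

### 5.3 Proof of Proposition 2

**Counting signatures for $k\ge2$.** Write $\phi=\phi_k$. A piece begins and ends with $1$, and the word between these two letters avoids $1^k$. By Lemma 3 there are at most $4\phi^t$ types of span $t$. Weighting each multiset of pieces by $e^{-\text{total cost}}$ shows that the number of multisets of cost at most $L/4$ is at most

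$$n^{1/4}\prod_{t\ge0}\big(1-e^{-\mathrm{cost}(t)}\big)^{-4\phi^t}.$$

Since $\phi_2\le\phi\le2$, the logarithm of the product is at most

$$4\phi^j\Big[\sum_{i\ge0}(i^2+1)\phi^{-i}+2\sum_{i\ge1}(\phi/e)^i\Big]\le108\,\phi^j\le L/4.$$

Thus $|\mathcal S|\le(K+1)\sqrt n\le n/K^6$.

**Counting signatures for $k=1$.** The coordinate indexed by $g$ takes at most $L^4\rho^{-(d-g)/2}$ values, so $|\mathcal S|\le(K+1)^2L^{4d}e^{\kappa d^2/4}$. With $d_0=2\sqrt{L/\kappa}$, the definition of $d$ gives

$$\kappa d^2/4\le\kappa d_0d/4\le L-(4d_0+9\sqrt L)\log L.$$

Hence $|\mathcal S|\le(K+1)^2n/K^9\le n/K^6$. A similar entropy count governs universal coding under exponential envelopes (Bontemps, 2011).

**Reducing the alphabet.** The rest of the proof does not use the Markov property. Apply an independent, uniformly random map $\mathcal X\to[n^4]$ to the symbols. For each fixed map, the mixing coefficients do not increase. With probability at least $1-n^{-2}$ no two observed symbols collide, and $\widehat M$ is unchanged. Each symbol collides with another observed symbol with probability at most $n^{-3}$, so $M$ changes by at most $2n^{-3}$ in expected $\ell_1$ norm. We may therefore assume $|\mathcal X|\le n^4$.

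**Stability.** Let $e(A)\in\mathbb R^{\mathcal S}$ be the basis vector of $\sigma(A)$, with $e(A)=0$ if $\sigma(A)=\bot$. If $e(A)\ne e(A\setminus D_i)$, then $|A|\le K+2\tau\le3\tau$ and $D_i$ meets $A$. This holds for at most $6\tau^2$ indices $i$, so

$$\sum_i\|e(A)-e(A\setminus D_i)\|_1\le12\tau^2\quad\text{for every }A.\tag{4}$$

**Second moment.** We use the deletion argument of Rogers and Wagner (1978), in the windowed form of Pananjady et al. (2024). See Feldman et al. (2026) for general data-dependent events in the i.i.d. case. Put $\xi_i^x=\mathbb 1\{X_i=x\}-\pi_x$, so that $\sum_x|\xi_i^x|\le2$. Define

$$Z_i=\sum_x\xi_i^x\,e(T_x\setminus D_i),\qquad Z_{il}=\sum_x\xi_i^x\,e\big(T_x\setminus(D_i\cup D_l)\big).$$

These vectors have norm at most $2$. By (4),

$$\Big\|\widehat M-M-\frac1n\sum_iZ_i\Big\|_1\le\frac{12\tau^2}n,\qquad\sum_{i,l}\big|\langle Z_i,Z_l\rangle-\langle Z_{il},Z_{li}\rangle\big|\le96n\tau^2.$$

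Pairs with $|i-l|<\tau$ contribute at most $8n\tau$ to $\sum_{i,l}\langle Z_{il},Z_{li}\rangle$.

For $l\ge i+\tau$, expand $\langle Z_{il},Z_{li}\rangle$ over two symbols and over their traces outside $D_i\cup D_l$. Only traces of size at most $K$ contribute, so there are at most $n^8(n+1)^{2K}$ terms. Each has the form $U\xi_i^xV$, where $|U|,|V|\le1$, $U$ depends on times up to $i-\tau$, and $V$ depends on times from $i+\tau$ on. Since $\mathbb E\xi_i^x=0$, two applications of the covariance inequality (7) give $|\mathbb E[U\xi_i^xV]|\le8\alpha(\tau)$. By (2), $|\mathbb E\langle Z_{il},Z_{li}\rangle|\le8n^{-2}$.

Altogether, $\mathbb E\|\frac1n\sum_iZ_i\|_2^2\lesssim\tau^2/n$. The Cauchy–Schwarz inequality over $\mathcal S$ finishes the proof. ∎

### 5.4 Proof of Proposition 3

We choose $h$ with values in $[0,2K/n]$. If $x\notin\mathcal L$ is pooled, then $N_x\le n\pi_x/2$ and its error is at most $\pi_x$. By Chebyshev's inequality and (3), such symbols contribute at most

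$$\sum_{x\notin\mathcal L}\frac{4\,\mathrm{var}(N_x)}{n^2\pi_x}\lesssim\frac1K.$$

Let $f$ be an optimal timing rule, truncated at $2K/n$. Truncation does not increase its error on light symbols.

For each $s\in\mathcal S$ fix a set $A_s$ with signature $s$, and put $w_x(s)=p_x\prod_v\theta_{x,v}^{Y_v(A_s)}$. Below we choose $\mathcal L_s\subseteq\mathcal L$, $\delta_s\in[0,\frac12]$ and $\nu(A)\ge0$ so that

$$e^{-\delta_s}\nu(A)w_x(s)\le Q_x(A)\le e^{\delta_s}\nu(A)w_x(s)\quad\text{whenever }\sigma(A)=s,\ x\in\mathcal L_s.\tag{5}$$

Let $h(s)\in[0,2K/n]$ minimize $z\mapsto\sum_{x\in\mathcal L_s}w_x(s)|\pi_x-z|$. Since $e^{2\delta_s}\le1+4\delta_s$, every $A$ with signature $s$ satisfies

$$\begin{aligned}\sum_{x\in\mathcal L_s}Q_x(A)|\pi_x-h(s)|&\le(1+4\delta_s)\min_z\sum_{x\in\mathcal L_s}Q_x(A)|\pi_x-z|\\&\le\sum_{x\in\mathcal L_s}Q_x(A)\Big(|\pi_x-f(A)|+4\delta_s\big|\pi_x-|A|/n\big|\Big).\end{aligned}$$

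Sum over $A$. All the losses are $O(K/n)$, so Lemma 1 lets us replace $Q_x$ by the law of $T_x$ on both sides at cost $O(Kn^{-1/3})$. The quantity in the proposition is thus at most $2\mathcal R_n^{\rm time}+O(1/K)+E_1+E_2$, where, with $\delta_\bot=0$ and $\mathcal L_\bot=\mathcal L$,

$$E_1=\frac{2K}n\sum_{x\in\mathcal L}\mathbb P\big(x\notin\mathcal L_{\sigma(T_x)}\big),\qquad E_2=4\,\mathbb E\sum_{x\in\mathcal L}\delta_{\sigma(T_x)}|\pi_x-N_x/n|.$$

**Case $k\ge2$.** The signature determines all the $Y_v$. So (5) holds with $\mathcal L_s=\mathcal L$, $\delta_s=0$ and $\nu(A)=\mathbb 1\{A\text{ regular}\}$, and $E_1=E_2=0$.

**Case $k=1$.** Let $N$ be the common size of the sets with signature $s$. Put $x\in\mathcal L$ in $\mathcal L_s$ if at least one such set $A$ satisfies

$$\Big|\sqrt{Y_g(A)}-\sqrt{(N-1)_+\theta_{x,g}}\Big|\le L\quad\text{for all }g\le d.$$

Lemma 4 and $\sum_x\mathbb P(N_x>0)\le n$ give $E_1\le2K/n$.

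Write $y_g=Y_g(A_s)$, and call $g$ *active* if $Y_g$ is not constant on the sets with signature $s$. Every such set has $|Y_g(A)-y_g|\le2\eta_g(1+y_g)$. So an active $g$ has $1+y_g\ge L^3/2$, and

$$|Y_g(A)-y_g|\le3\eta_gy_g.$$

The constraint $y_g\le\rho^{g-d}$ gives $\eta_g\sqrt{y_g}\le L^{-3}$, and hence $|\sqrt{Y_g(A)}-\sqrt{y_g}|\le1$. For $x\in\mathcal L_s$ and active $g$, it follows that

$$\Big|\sqrt{(N-1)\theta_{x,g}}-\sqrt{y_g}\Big|\le2L\le\frac{\sqrt{y_g}}2,\qquad\text{so}\qquad\Big|\log\frac{(N-1)\theta_{x,g}}{y_g}\Big|\le\frac{8L}{\sqrt{y_g}}.$$

The signature fixes the numbers of heads and tails. For regular $A$ we therefore have $Q_x(A)=w_x(s)\prod_{g\text{ active}}\theta_{x,g}^{Y_g(A)-y_g}$. This proves (5) with

$$\nu(A)=\mathbb 1\{A\text{ regular}\}\prod_{g\text{ active}}\Big(\frac{y_g}{N-1}\Big)^{Y_g(A)-y_g},\qquad\delta_s=24L\sum_{g\text{ active}}\eta_g\sqrt{y_g}\le\frac{24d}{L^2}\le\frac12.$$

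Finally, $y_g\le2Y_g(A)$ for active $g$, and $\sum_{x\in\mathcal L}\mathbb EY_g(T_x)\le n\psi(g)\lesssim n\rho^g$ for $g\le d$. The Cauchy–Schwarz inequality and (3) yield

$$E_2\lesssim\frac Ln\sum_{g\le d}\eta_g\sqrt{n\rho^g}\,\sqrt{\sum_x\mathrm{var}(N_x)}\lesssim\frac d{L^2}\,\rho^{d/2}.\qquad∎$$

### 5.5 Proof of Proposition 4

Let $n_\bot$ be the number of unpooled symbols. By the Cauchy–Schwarz inequality and (3), the quantity to be bounded is $O(\sqrt{\mathbb En_\bot/n})$.

At most $2n/K$ symbols are not light or have $N_x>K$. A burst of span at least $\tau$ contains two occurrences at a distance in $[\tau,2\tau)$, so by (3) the expected number of light symbols with such a burst is $O(\tau K)$. Both contributions are negligible. It remains to count the light symbols rejected by the rule specific to each case.

For $k\ge2$, light symbols have at most $4n\psi(t)$ pieces of span $t$ in expectation. Markov's inequality bounds the expected number rejected by

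$$\frac{16n}L\sum_{t<\tau}\mathrm{cost}(t)\,\psi(t)\lesssim\frac{n\rho^j}L+\tau^2K\asymp nL^{-2\gamma_k}.$$

For $k=1$, the corresponding bound is

$$n\sum_{g\le d}\rho^{d-g}\psi(g)+n\sum_{d<g<\tau}\psi(g)\lesssim nd\rho^d.\qquad∎$$

### 5.6 Proof of Theorem 2

**Chains built from cycles.** Take weighted directed cycles on a set of hidden states that contains a *hub* $\star$. Let $F(u,v)$ be the total weight of the cycles using the edge $(u,v)$, and let $F(u)=\sum_vF(u,v)$. Add a loop at the hub so that $\sum_uF(u)=n$. The chain with transition probabilities $F(u,v)/F(u)$ has stationary law $F(u)/n$. Each hidden state emits a fixed symbol, and the hub emits $\star$. An *excursion* runs from one visit to the hub to the next.

Both constructions have a parameter $B$ with $B/L\to\infty$ and $B=n^{o(1)}$. They have $J=\lfloor cn/B\rfloor$ *main* symbols and are indexed by $\omega\in\{0,1\}^J$. Put $\delta=\sqrt B/4$. Each main symbol $x$ has a cycle $\star\to x\to\star$ of weight $B+\omega_x\delta$.

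Each main symbol also has *tag* cycles of weight $32$, which do not depend on $\omega$. Some states on these cycles emit *filler* symbols. Each filler is emitted by a single state and has probability $32/n$.

Let $H$ be the hitting time of the hub. In both constructions we will check that

$$\sum_{u\ne\star}F(u)\,\mathbb E_u\rho^{-H}\lesssim JB.\tag{6}$$

For small enough $c$, the loop at the hub then has weight at least $n/2$, and Lemma 5 gives $\alpha(t)\le\mu\rho^t$. Every state has $F(u)\ge1$, so the alphabet has size at most $n$.

**Every estimator has error $\gtrsim B^{-1/2}$.** Flipping one coordinate of $\omega$ changes two edge weights by $\delta$ and the hub's loop by $2\delta$. By the chain rule and data processing, the KL divergence between the two laws of the sample is at most

$$n\,\mathrm{KL}(F/n\,\|\,F'/n)\le\sum_{u,v}\frac{(F(u,v)-F'(u,v))^2}{F'(u,v)}\le\frac{2\delta^2}B+\frac{8\delta^2}n\le\frac12.$$

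Their total variation distance is thus at most $\frac12$. The probability $\pi_x$ depends on $\omega$ only through $\omega_x$, and its two values differ by $\delta/n$. Assouad's argument (see Tsybakov, 2009) shows that $\mathbb E|\widehat q_x-\pi_x|$, averaged over $\omega$, is at least $\delta/(4n)$. Therefore

$$\max_\omega\mathbb E\,\mathrm{TV}(\pi,\widehat q)\ge\frac{J\delta}{8n}\asymp B^{-1/2}.$$

**The oracle's rule.** Set $f(A)=\pi_\star$ if $|A|\ge n/4$, and $f(A)=32/n$ if $|A|<B/8$. Otherwise decode a main symbol from $A$, as described below, and return its probability.

Except with probability $O(\rho^{n/2})$, the sample contains at least $n/4$ complete excursions (Lemma 5). Every symbol other than $\star$ will have probability $O(B/n)$, so (3) gives $\sum_{x\ne\star}\mathbb P(N_x\ge n/4)\lesssim1/n$. Any other mistake costs $O(B/n)$. To obtain $\mathcal R_n^{\rm time}\le n^{-1/2}$, it therefore suffices that each symbol be misjudged with probability at most $n^{-1+o(1)}$.

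Excursions are i.i.d., and each visits a given main symbol with probability at least $B/n$. So a main symbol has count below $B/8$ with probability at most $e^{-B/32}+O(\rho^{n/2})$.

From a filler, both constructions reach the hub before returning with probability at least $\frac12$. Each excursion visits that filler with probability at most $64/n$. Its i.i.d. return times thus exceed $n$ with probability bounded away from zero, and its count reaches $B/8$ with probability at most $e^{-cB}$.

It remains to specify the tags and the decoder.

**Construction for $k\ge2$.** Let $W=\lceil8L\rceil$, and now let $j$ be the least integer with $\phi_k^{j-4}\ge W$. By Lemma 3 there is a set $\mathcal W$ of $W$ words of length $j$ that have the form $10v01$ and avoid $1^k$. Put

$$B=W\rho^{-j}\asymp L^{2\gamma_k}.$$

A Hamming ball of radius $W/4$ contains at most a fraction $e^{-W/8}\le1/n$ of the cube. Greedy selection, as in the Gilbert–Varshamov bound, therefore gives sets $C_x\subseteq\mathcal W$, one for each main symbol, whose pairwise symmetric differences have size at least $W/4$.

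For each $u\in C_x$, add a tag cycle through the hub with $j+1$ new states that spell $0u$. A state marked $1$ emits $x$, and a state marked $0$ emits its own filler. The left side of (6) is at most

$$J\Big(\frac{2B}\rho+\frac{32W\rho^{-j-1}}{1-\rho}\Big)\lesssim JB.$$

Every run of a main symbol has length less than $k$, and the symbol preceding the run identifies its place in the graph. So the last $k$ symbols determine the hidden state, and the observed process lies in $\mathcal P_k$.

The decoder cuts $A$ at gaps larger than $j$, collects the resulting shapes that lie in $\mathcal W$, and returns the $x$ whose $C_x$ is nearest to this collection. The probability that $x$ occurs within $j+2$ steps of an end of the sample, or occurs twice within distance $j$ in different excursions, is

$$O(j\pi_x+jn\pi_x^2)=n^{-1+o(1)}.$$

Otherwise the collection consists exactly of the tags of $x$ that were traversed. The probability that at least $W/8$ of its tags are missed in $n/4$ excursions is at most

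$$2^W(1-4W/n)^{n/4}\le(2/e)^W\le n^{-2}.$$

If fewer are missed, the decoder is correct. Since $B^{-1/2}\asymp L^{-\gamma_k}$, this case is proved.

**Construction for $k=1$.** Here every state emits its own symbol, so the process is first-order Markov. Now let $d=\lceil2\sqrt{L/\kappa}\rceil+2$. For $2\le g\le d$, put

$$B=2d\rho^{-d}(64L)^2,\qquad B_g=\frac{B\rho^g}{2d},\qquad\Delta_g=32\big\lceil L\sqrt{B_g}\big\rceil.$$

The interval $[0,B_g]$ contains at least $\rho^{-(d-g)/2}$ multiples of $\Delta_g$. The product of these numbers is $e^{\kappa(d-1)(d-2)/4}\ge n$. We can therefore give the main symbols distinct vectors $(F_{x,g})_{2\le g\le d}$ of such multiples.

Attach to $x$ exactly $F_{x,g}/32$ tag cycles of length $g$, each passing through $x$ and $g-1$ new fillers. Add a loop at $x$ of weight $F_{x,1}=\sum_{g=2}^d(B_g-F_{x,g})$. Then

$$F(x)=F_0+\omega_x\delta,\qquad F_0:=B+\sum_{g=2}^dB_g\le\frac{3B}2,\qquad\sum_{g=1}^dF_{x,g}\rho^{-g}\le\frac B2.$$

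In particular, $x$ moves to the hub with probability at least $2/3$. Summing over the number of cycles traversed before that move gives $\mathbb E_x\rho^{-H}\le2/\rho$. The fillers of $x$ contribute at most $\frac2{\rho(1-\rho)}\sum_gF_{x,g}\rho^{-g}\lesssim B$ to the left side of (6), which proves (6).

The probability $\theta_{x,g}$ of a first return in $g$ steps equals $F_{x,g}/F(x)$, plus $O(B/n)$ from returns through the hub. Hence $|F_0\theta_{x,g}-F_{x,g}|\lesssim\sqrt{B_g}$. Apply Lemma 4 with $z=2\sqrt L$. Except with probability $2n^{-2}$, whenever $N_x\ge B/8$ we have

$$\Big|\frac{F_0\,Y_g(T_x)}{N_x-1}-F_{x,g}\Big|\le C\sqrt{LB_g}<\frac{\Delta_g}2\quad\text{for }2\le g\le d.$$

Rounding to multiples of $\Delta_g$ thus identifies $x$. Finally, $B^{-1/2}\asymp L^{-5/4}e^{-\sqrt{\kappa L}}$. ∎

### 5.7 Proof of Proposition 1

Use a chain built from cycles, with $B$ a large constant, $\delta=\sqrt B/4$ and $J=2\lfloor cn/B\rfloor$. Let half of the $\omega_x$ be $0$ and half be $1$. Give $x$ a single cycle through the hub, of weight $B+\omega_x\delta$, with three new states. These emit $(x,x,\star)$ if $\omega_x=0$ and $(x,\star,x)$ if $\omega_x=1$.

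Condition (6) holds, so the process lies in $\mathcal P_\infty$ for small $c$. We have $\pi_x=2(B+\omega_x\delta)/n$, and $J\delta/n$ converges to some $a>0$.

A timing rule recognizes $\star$ by its count and reads $\omega_x$ from the first gap of $T_x$. Among main symbols, it errs only on those that are unseen and on at most two whose excursions are cut by an end of the sample. Hence $\limsup\mathcal R_n^{\rm time}\le ae^{-B/4}$.

Let $m_\zeta^i$ be the number of symbols with $\omega_x=i$ and count $2\zeta$. Every natural distribution has error at least $(\delta/n)\sum_\zeta\min\{m_\zeta^0,m_\zeta^1\}$.

Let $R$ be the number of completed cycles other than the hub's loop. By (3), $R/\sum_x(B+\omega_x\delta)\to1$ in probability. These cycles have equal length, so given $R$ their labels are i.i.d., with probabilities proportional to the weights. The Poisson limit for the mean and the Efron–Stein inequality for the variance give

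$$\frac{m_\zeta^i}{J/2}\to\mathbb P\big(\mathrm{Poisson}(B+i\delta)=\zeta\big)\quad\text{in probability}.$$

The two Poisson laws have KL divergence at most $\delta^2/B=1/16$, so their total variation distance is below $\frac12$. Fatou's lemma gives $\liminf\mathcal R_n^{\rm nat}\ge a/4$. Choose $B$ with $4e^{-B/4}\le\epsilon$. ∎

## 6 Discussion

The information in occurrence times can be learned uniformly over alphabets, at a rate set by the number of burst shapes a process can produce and the frequency with which mixing allows them. This separates first-order chains from all higher orders, and the higher orders from one another.

For $k=1$, the power of $\log n$ remains undetermined. We have treated $(\mu,\rho)$ as fixed, and our tuning is asymptotic; a practical version should choose its signatures from the data. It would also be interesting to find the corresponding rates for KL divergence with approximation factor one.

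## A Auxiliary technical lemmas

### A.1 Covariances summed over the alphabet

If a real variable $U$ is determined by times up to $s$ and a real variable $V$ by times from $s+t$ on, then (Ibragimov, 1962)

$$|\mathrm{cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\,\alpha(t).\tag{7}$$

**Lemma 2.** *Let $(U_x)$ and $(V_x)$ be families of such variables, with $\sum_x|U_x|\le a$ and $\sum_x|V_x|\le b$. Then $\sum_x|\mathrm{cov}(U_x,V_x)|\le4ab\,\alpha(t)$. In particular, (3) holds.*

*Proof.* After changing signs, assume that each covariance is nonnegative. For independent uniform signs $\varepsilon_x$, their sum is the average over $\varepsilon$ of $\mathrm{cov}(\sum_x\varepsilon_xU_x,\sum_x\varepsilon_xV_x)$. Apply (7) for each $\varepsilon$.

Taking $U_x=\mathbb 1\{X_0=x\}$ and $V_x=\mathbb 1\{X_t=x\}$ gives $\sum_x\mathrm{var}(N_x)\le n(1+8\sum_{t\ge1}\alpha(t))$, and $\psi(t)\le4\alpha(t)+2K/n$ for $t\ge1$. Also $\psi(0)\le1$. ∎

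### A.2 Words and return times

**Lemma 3.** *For $2\le k\le\infty$, the number $a_t$ of binary words of length $t\ge0$ that avoid $1^k$ satisfies $\phi_k^t\le a_t\le\phi_k^{t+1}$.*

*Proof.* Put $a_{-1}=1$. Splitting at the first zero gives $a_t=\sum_{i=1}^{\min(k,t+1)}a_{t-i}$, and the upper bound follows by induction. So does the lower bound, starting from $a_t=2^t$ for $0\le t<k$. ∎

**Lemma 4.** *For a first-order chain and $z>0$, the probability that $|\sqrt{Y_g(T_x)}-\sqrt{(N_x-1)_+\theta_{x,g}}|>z$ for some $g<\tau$ is at most $2n^2e^{-z^2}\,\mathbb P(N_x>0)$.*

*Proof.* After the first visit to $x$, the return times are i.i.d. So the number equal to $g$ among the first $r$ of them is binomial with mean $r\theta_{x,g}$. A binomial variable $Y$ satisfies $\mathbb P(|\sqrt Y-\sqrt{\mathbb EY}|>z)\le2e^{-z^2}$ (Okamoto, 1959). Take a union bound over $r,g\le n$. ∎

### A.3 Chains with a hub

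The last lemma uses a standard drift and coupling argument (compare Rosenthal, 1995).

**Lemma 5.** *Consider a finite, irreducible, stationary chain with kernel $P$ and marginal $\pi$. Let $H$ be the hitting time of a state $\star$, and suppose that*

$$\Lambda:=\sum_{u\ne\star}\pi_u\,\mathbb E_u\rho^{-H}\le\tfrac12.$$

*Then $\alpha(t)\le2\Lambda\rho^t/(1-\rho)$. Moreover, $n$ observations contain at least $n/4$ complete excursions, except with probability $O(\rho^{n/2})$.*

*Proof.* Let $V(u)=\mathbb E_u\rho^{-H}-1$, so that $V(\star)=0$. Away from the hub, $V\ge1-\rho$ and $PV=\rho V-(1-\rho)$. Stationarity gives $\pi_\star PV(\star)=(1-\rho)\Lambda$. Since $\pi_\star\ge1-\Lambda\ge\Lambda$, we obtain $PV(\star)\le1-\rho$.

Run two independent stationary copies $Z,Z'$, and let $S$ be the first time that both are at the hub. Before $S$, the conditional mean of $V(Z_t)+V(Z_t')$ contracts by a factor $\rho$ at each step. Its initial mean is at most $2\Lambda$. Hence

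$$\alpha(t)\le\sum_u\pi_u\,\mathrm{TV}(P^t(u,\cdot),\pi)\le\mathbb P(S>t)\le\frac{2\Lambda\rho^t}{1-\rho}.$$

The excursion lengths $R_i$ are i.i.d. and independent of $H$. They satisfy $\mathbb E\rho^{-R_i}=(1+PV(\star))/\rho\le\rho^{-2}$, while $\mathbb E\rho^{-H}\le3/2$. Markov's inequality gives $\mathbb P(H+R_1+\dots+R_{\lceil n/4\rceil}\ge n)\lesssim\rho^{n/2}$. ∎
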